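# HOW CHATTERING AT KINKS SELECTS EQUILIBRIA IN HIERARCHICAL NASH GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which equilibrium the projected subgradient Tikhonov method selects in a monotone hierarchical Nash game when the ratio of the stepsize to the Tikhonov parameter does not vanish. Throughout, the continuous-time dynamics of the lower-level game are assumed to converge. The main results concern box constraints, separable piecewise linear terms evaluated through one-sided slopes, and ratios that have a limit. In this setting, chattering across the kinks adds two terms to the upper level: a convex quadratic cost, and a dry friction, given by Thomae's function, that acts only where a normalized multiplier is rational. If the upper level has a strictly convex potential and the limiting ratio is finite, the iterates converge to one of countably many points. In a planar game, infinitely many of these points attract open sets. Quadratic couplings obey a dichotomy. If the multipliers at the kinks are constant on the equilibrium set, no condition on the ratio is needed. Otherwise, any nonzero limit makes the method miss almost every target, from every starting point. For general convex terms, a bounded ratio suffices when the smooth pseudo-gradient is constant on the equilibrium set, and this is sharp for power-law parameters.

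**Key words.** Hierarchical Games, Equilibrium Selection, Tikhonov Methods, Subgradient Methods, Mode Locking

**MSC codes.** 90C33, 65K15, 49J53, 34A60, 91A65

## 1. Introduction.

We consider the hierarchical games of Lampariello, Sagratella and Sasso [12], in which upper-level players choose among the equilibria of a monotone lower-level game. Each payoff is the sum of a smooth coupling and a private nonsmooth term, such as an $\ell_1$ penalty. The method of [12] takes projected subgradient steps with stepsize $\gamma_k$ and weights the upper level by a vanishing Tikhonov parameter $\eta_k$. Its selection guarantee rests on two conditions, whose original labels we keep:

$$(\mathrm{D2})\quad \gamma_k/\eta_k\to0,\qquad\qquad (\mathrm{D3})\quad \eta_k\textstyle\sum_{j\le k}\gamma_j\to\infty .$$

The best lower-level complexity bound in [12, Table 1] is obtained with $\gamma_k$ and $\eta_k$ both of order $k^{-1/2}$, where neither condition holds and no selection is claimed. This suggests our question: *which game does the method solve when* (D2) *fails?*

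Conditions like (D2) are standard for explicit steps without Lipschitz continuity [1, 11, 12]. They make the error of order $\gamma_k^2$ in the usual distance estimate small compared with the upper-level step $\gamma_k\eta_k$. Recent methods avoid them by assuming Lipschitz operators [17], or by treating nonsmooth terms through resolvents [5, 7]. These analyses do not say whether the error of a subgradient step has a direction. For minimization, Bolte, Pauwels and Ríos-Zertuche [4] show that subgradient oscillations cancel to first order. For smooth games, second-order discretization effects are studied in [16] by backward error analysis, which is unavailable at a kink. We know of no earlier description of the second-order effect of kinks on equilibrium selection.

We assume throughout that the lower-level flow converges, and we compute this effect for box constraints and separable piecewise linear terms evaluated through one-sided slopes. Near a kink, a coordinate follows the recursion of a first-order sigma-delta modulator, which is known to be a rotation of the circle [9]. Its mean offset from the kink is of order $\gamma_k$, and the other players react to that offset. If $\gamma_k/\eta_k$ has a limit in $[0,\infty]$, the resulting motion along the equilibrium set obeys an explicit differential inclusion (Theorem 3.2). One new term pushes toward equilibria at which the subgradients have the largest variance. The other is a friction of size proportional to $1/q$, present only where a normalized multiplier is a fraction with denominator $q$.

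When the upper level has a strictly convex potential and the limiting ratio is finite, the whole sequence converges to one of countably many rest points (Theorem 4.1). The friction is a real feature of the method: in a planar game, every rational rest point at which it is not saturated attracts an open set (Proposition 6.1). This is akin to the mode locking of leaky modulators [8]. The proof tracks a periodic orbit after rescaling by the stepsize, a device also used in [13] for nonconvex minimization.

For quadratic couplings in this class, we determine exactly when (D2) is needed (Corollary 5.2). It can be deleted if the multipliers at the kinks are constant on the equilibrium set. Otherwise, no nonzero limiting ratio is admissible. The second case requires a non-potential interaction, so it does not occur in bilevel convex minimization. For arbitrary convex terms, we weaken (D2) to $\gamma_k=O(\eta_k)$ when the smooth pseudo-gradient is constant on the equilibrium set (Theorem 5.3). This is optimal among power-law parameters (Proposition 6.2).

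Section 2 fixes the model and the tools. Section 3 derives the slow dynamics, and section 4 studies their limits. Section 5 removes or relaxes (D2), and section 6 gives two examples. Routine proofs are in Appendix A.

## 2. The hierarchical model and the Tikhonov method.

**2.1. The two games.** Lower-level player $\nu$ minimizes $\theta^l_\nu(y^\nu,y^{-\nu})+\varphi^l_\nu(y^\nu)$, which is convex in $y^\nu$, over $Y_\nu$. Put

$$Y\triangleq\textstyle\prod_\nu Y_\nu\subset\mathbb R^p,\qquad A\triangleq[\nabla_{y^\nu}\theta^l_\nu]_\nu,\qquad \varphi\triangleq\sum_\nu\varphi^l_\nu,\qquad F\triangleq A+\partial\varphi .$$

The upper-level players, who may partition the variables differently, define $G\triangleq B+\partial\varphi^u$ in the same way. Write $\mathrm{SOL}(H,K)$ for the set of zeros of $H+N_K$, where $N_K$ is the normal cone. The lower-level equilibria and the upper-level variational equilibria are

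$$E\triangleq\mathrm{SOL}(F,Y),\qquad S\triangleq\mathrm{SOL}(G,E).$$

**Assumptions A**

- **A1** $Y$ is nonempty, convex and compact;
- **A2** $A$ and $B$ are continuous and monotone on $Y$, and $\varphi,\varphi^u:\mathbb R^p\to\mathbb R$ are convex;
- **A3** every solution of $-\dot y\in F(y)+N_Y(y)$ converges to a point of $E$.

**A1** and **A2** come from [12], where $E$ and $S$ are shown to be nonempty, convex and compact. The operators $F+N_Y$ and $G+N_E$ are maximal monotone [15], so they generate nonexpansive semigroups [6]. We denote by $V$ the linear space parallel to the affine hull of $E$.

Assumption **A3** is additional, and excludes orbits around $E$. To check it, recall that a monotone $H$ is *paramonotone* if $h\in H(y)$, $h'\in H(y')$ and $(h-h')^\top(y-y')=0$ imply $h\in H(y')$. Convex subdifferentials, strictly monotone maps and their sums have this property [10].

**Lemma 2.1.** *Assume **A1** and **A2**, let $(H,K)$ be $(F,Y)$ or $(G,E)$, and consider $-\dot y\in H(y)+N_K(y)$.*

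***a)*** *Suppose some $u\in\mathrm{SOL}(H,K)$ has the following property: $y\in K$, $h\in H(y)$ and $h^\top(y-u)=0$ imply $y\in\mathrm{SOL}(H,K)$. Then every solution converges to a point of $\mathrm{SOL}(H,K)$. Such a $u$ exists if $H$ is paramonotone.*

***b)*** *If every solution converges to a point of $\mathrm{SOL}(H,K)$, then every solution defined on all of $\mathbb R$ is a constant in $\mathrm{SOL}(H,K)$.*

Since $-A(v)\in\partial\varphi(v)+N_Y(v)$ on $E$, monotonicity gives

$$(A(u)-A(v))^\top(u-v)=0\qquad\forall u,v\in E. \tag{2.1}$$

Hence a paramonotone $A$ satisfies **A3** and is constant on $E$.

**2.2. The method and its limit curves.** A *run* starts at $y_1\in Y$, chooses $\xi_k\in\partial\varphi(y_k)$ and $g_k\in G(y_k)$, and sets $f_k\triangleq A(y_k)+\xi_k$ and

$$y_{k+1}=P_Y\big(y_k-\gamma_k(f_k+\eta_kg_k)\big)=y_k-\gamma_kd_k,\qquad d_k\triangleq f_k+n_k+\eta_kg_k .$$

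Here $n_k\in N_Y(y_{k+1})$, and $f_k,g_k,n_k$ are bounded. Let $z_k$ be the average of $y_1,\dots,y_k$ with weights $\gamma_j$, as in [12], and let $\widehat z_k$ be the average with weights $\gamma_j\eta_j$.

**Assumptions B**

- **B1** $\{\gamma_k\}$ and $\{\eta_k\}$ are positive, non-increasing and vanishing, and $\gamma_{k+1}/\gamma_k\to1$;
- **B2** $\sum_k\gamma_k\eta_k=\infty$.

Note that (D3) implies **B2**. Assumptions **A** and **B** are in force from now on, and $C$ denotes a constant independent of $k$.

Split the indices into consecutive *blocks* $J_1,J_2,\dots$, each as short as possible subject to $\sum_{k\in J_n}\gamma_k\ge1$. A sequence $e_k\ge0$ is *negligible* if $\sum_{k\in J_n}\gamma_ke_k\to0$. Given weights $h_k>0$, write $r_k\prec h_k$ if, for every $\varepsilon>0$ and all large $k$,

$$\textstyle\sum_{j=k}^m r_j\le\varepsilon+\varepsilon\sum_{j=k}^mh_j\qquad\forall m\ge k .$$

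This relation is preserved when left-hand sides are added. It holds if $r_k=o(h_k)$, and also if the $r_k$ are the increments of a vanishing sequence.

**Lemma 2.2.** ***a)*** *$\operatorname{dist}(y_k,E)\to0$, and the diameter of $\{y_k:k\in J_n\cup J_{n+1}\}$ tends to zero.*

***b)*** *If $\{e_k\}$ is negligible, then $\gamma_k^2e_k\prec\gamma_k^2$.*

The quantity to be estimated is

$$\Delta_k(u)\triangleq\tfrac12\|y_{k+1}-u\|^2-\tfrac12\|y_k-u\|^2+\gamma_k\eta_kg_k^\top(y_k-u),\qquad u\in E .$$

The classical bound is $\Delta_k(u)\le C\gamma_k^2$. To interpret sharper bounds, put $t_k\triangleq\sum_{j<k}h_j$ and regard any sequence as a step function that takes its $k$th value on $[t_k,t_{k+1})$. A *limit curve* is a locally uniform limit of shifts $y(T_n+\cdot)$ with $T_n\to\infty$.

**Lemma 2.3.** *Let $h_k\to0$, $\sum_k h_k=\infty$ and $\gamma_k\eta_k/h_k\to\sigma<\infty$. Let $\{\ell_k\}$ be a bounded sequence of vectors with*

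$$\Delta_k(u)+h_k\ell_k^\top(y_k-u)\prec h_k\qquad\forall u\in\operatorname{ri}E .$$

*Every sequence $T_n\to\infty$ has a subsequence along which the shifts of $\{y_k\}$ converge to a Lipschitz curve $v:\mathbb R\to E$ and those of $\{\ell_k\}$ converge weakly in $L^2_{\rm loc}$ to some $\ell$. Moreover, $-\dot v\in\sigma G(v)+\ell+N_E(v)$ almost everywhere.*

**Proposition 2.4.** *Suppose $\Delta_k(u)\prec\gamma_k\eta_k$ for all $u\in\operatorname{ri}E$. Then:*

***a)*** *$\operatorname{dist}(\widehat z_k,S)\to0$;*

***b)*** *$\operatorname{dist}(z_k,S)\to0$ if* (D3) *holds;*

***c)*** *$\operatorname{dist}(y_k,S)\to0$ if $G$ is paramonotone.*

We call a run *consistent* if these three statements hold. The results of this section are proved in Appendix A.

## 3. On the slow motion along the lower-level equilibrium set.

We now consider nonsmooth terms of $\ell_1$ type. The subscript $i$ denotes a scalar coordinate.

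**Assumptions C**

- **C1** $Y$ is a product of nondegenerate intervals, and $\varphi(y)=\sum_i\varphi_i(y_i)$, where each $\varphi_i$ is piecewise linear with finitely many kinks, none at an endpoint of the $i$th interval;
- **C2** when $y_{k,i}$ is a kink, $\xi_{k,i}$ is one of the two adjacent slopes.

Assumption **C2** is automatic for runs that never land exactly on a kink. The set of *chattering coordinates* is

$$I\triangleq\{i:\ -A_i(v)\in\operatorname{int}\partial\varphi_i(v_i)\ \text{ for some }v\in E\}.$$

**Lemma 3.1.** *Assume **C1**, and let $u,v\in E$.*

***a)*** *$(A_i(u)-A_i(v))(u_i-v_i)=0$ for every $i$.*

***b)*** *If $u_i=v_i$ is a kink, then $A_i$ is affine on the segment $[u,v]$.*

***c)*** *For $i\in I$, the $i$th coordinate equals one kink $\kappa_i$ on all of $E$. Write $\partial\varphi_i(\kappa_i)=[a_i,b_i]$. The multiplier $\lambda_i\triangleq-A_i|_E$ is affine, maps $E$ into $[a_i,b_i]$, and maps $\operatorname{ri}E$ into $(a_i,b_i)$.*

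*Proof.* By separability, each product in a) is nonpositive. Their sum is zero by (2.1).

For b), let $v_t=(1-t)u+tv$, and let $y\in Y$ be obtained from $v_t$ by adding a small $\varepsilon$ to coordinate $i$. Add the monotonicity inequalities for the pairs $(y,u)$ and $(y,v)$, with weights $1-t$ and $t$. By (2.1), the result is

$$\varepsilon\,\big[A_i(y)-(1-t)A_i(u)-tA_i(v)\big]\ge0 .$$

Now let $\varepsilon\to0$ from both sides.

For c), take $v$ as in the definition of $I$. If $u_i>v_i$, then $-A_i(u)\ge\max\partial\varphi_i(v_i)>-A_i(v)$, contradicting a). The case $u_i<v_i$ is symmetric. So $\lambda_i$ is affine by b). If it attained $a_i$ or $b_i$ on $\operatorname{ri}E$, it would be constant, contrary to the choice of $v$. ∎

For $i\in I$, extend $\lambda_i$ affinely to $\mathbb R^p$ with gradient $c_i\in V$. Put $w_i\triangleq b_i-a_i$ and $\omega_i\triangleq(\lambda_i-a_i)/w_i$. Let $\tau$ be Thomae's function on $[0,1]$: it equals $1/q$ at a reduced fraction with denominator $q$, and $0$ at irrationals. In particular, $\tau(0)=\tau(1)=1$. Define

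$$\Psi(v)\triangleq\frac12\sum_{i\in I}\Big(\lambda_i(v)-\frac{a_i+b_i}2\Big)^2,\qquad R(v)\triangleq\sum_{i\in I}\frac{w_i}2\,\tau(\omega_i(v))\,[-1,1]\,c_i .$$

A variable with values in $\{a_i,b_i\}$ and mean $\lambda_i$ has variance $(\lambda_i-a_i)(b_i-\lambda_i)$. Thus, up to a constant, $-2\Psi$ is the total variance of the subgradients that the method uses.

**Theorem 3.2.** *Let Assumptions **C** hold, and suppose*

$$\rho_k\triangleq\frac{\gamma_k}{\gamma_k+\eta_k}\to\rho\in[0,1]. \tag{3.1}$$

*With the weights $h_k=\gamma_k(\gamma_k+\eta_k)$, every sequence $T_n\to\infty$ has a subsequence that yields a limit curve. Every limit curve is Lipschitz, lies in $E$, and satisfies almost everywhere*

$$-\dot v\in(1-\rho)\,G(v)+\rho\,\nabla\Psi(v)+\rho\,R(v)+N_E(v). \tag{3.2}$$

Condition (D2) is the case $\rho=0$.

We first study a single kink. Put $\mu_{k,i}\triangleq-A_i(y_k)-\eta_kg_{k,i}$ for every $i$. Now fix $i\in I$ and drop it from the notation. The offset $x_k\triangleq y_{k,i}-\kappa$ vanishes by Lemma 2.2. So, for large $k$, the projection is inactive in this coordinate and

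$$x_{k+1}=x_k+\gamma_k(\mu_k-\xi_k),\qquad \xi_k\in\{a,b\}, \tag{3.3}$$

with $\xi_k=b$ if $x_k>0$ and $\xi_k=a$ if $x_k<0$. Let $\chi_k\triangleq x_k/\gamma_k$, and let $\widehat\chi_k$ be its projection onto $[-w,w]$.

**Lemma 3.3.** *Let Assumptions **C** hold and let $\varepsilon\in(0,w)$.*

***a)*** *For all large $k$,*

$$\mu_k\le b-\varepsilon\ \Rightarrow\ \chi_k\le\mu_k-a+\varepsilon,\qquad\quad \mu_k\ge a+\varepsilon\ \Rightarrow\ \chi_k\ge\mu_k-b-\varepsilon .$$

***b)*** *For each $\lambda\in[a,b]$, there are $m\in\mathbb N$ and $\delta>0$ with the following property. For all large $k$ with $|\mu_k-\lambda|\le\delta$, the mean of $\widehat\chi_k,\dots,\widehat\chi_{k+m-1}$ is within $\varepsilon$ of*

$$\Theta(\lambda)\triangleq\lambda-\frac{a+b}2+\frac w2\,\tau\Big(\frac{\lambda-a}w\Big)[-1,1].$$

*Proof.* a) By symmetry, we prove only the first implication. Let $k\in J_{n+1}$ with $\mu_k\le b-\varepsilon$, and put $L=\mu_k-a+\varepsilon$. For large $n$, Lemma 2.2 gives $L\in[\varepsilon/2,w]$ and $|\mu_j-\mu_k|\le\varepsilon/2$ for $j\in J_n\cup J_{n+1}$.

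For these $j$, if $\xi_j=b$ then $x_{j+1}\le x_j-\gamma_j\varepsilon/2$. If $\xi_j=a$, then $x_j\le0$ and $x_{j+1}\le(L-\varepsilon/2)\gamma_j$. Also $(L-\varepsilon/2)\gamma_j\le L\gamma_{j+1}$ by **B1**. Hence the inequality $x_j\le L\gamma_j$, once true, persists up to $j=k$. If it failed throughout $J_n$, then $x_j$ would decrease by at least $\varepsilon/2$ over that block, which is impossible because $x_j\to0$.

b) Put $\omega=(\lambda-a)/w$. By compactness, it suffices to find $m$ such that, whenever $k_n\to\infty$, $\mu_{k_n}\to\lambda$ and $\widehat\chi_{k_n+j}\to\chi^j$ for $0\le j<m$, the mean of the $\chi^j$ is within $\varepsilon/2$ of $\Theta(\lambda)$.

If $\lambda=b$, part a) gives $\chi^0\in[0,w]=\Theta(b)$, so $m=1$ works. The case $\lambda=a$ is symmetric.

If $a<\lambda<b$, part a) shows that no truncation occurs and that $\chi^j\in[\lambda-b,\lambda-a]$. By (3.3), $\chi^{j+1}\equiv\chi^j+\lambda-a\pmod w$. Therefore

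$$\zeta_j\triangleq(\chi^j-\lambda+b)/w\in[0,1],\qquad \zeta_j\equiv\zeta_0+j\omega\pmod 1,$$

and $\chi^j=\lambda-\frac{a+b}2+w(\zeta_j-\frac12)$.

If $\omega$ has denominator $q$, take $m=q$. The $\zeta_j$ represent each class of $\zeta_0+q^{-1}\mathbb Z$ modulo $1$ once, so their mean differs from $1/2$ by at most $1/(2q)$. If $\omega$ is irrational, at most one $\zeta_j$ is an integer. By equidistribution, their mean tends to $1/2$ as $m\to\infty$, uniformly in $\zeta_0$. ∎

*Proof of Theorem 3.2.* Fix $u\in\operatorname{ri}E$ and set

$$Q_{k,i}\triangleq\tfrac12(y_{k+1,i}-u_i)^2-\tfrac12(y_{k,i}-u_i)^2-\gamma_k(\mu_{k,i}+A_i(u))(y_{k,i}-u_i).$$

By monotonicity,

$$\textstyle\sum_iQ_{k,i}=\Delta_k(u)+\gamma_k(A(y_k)-A(u))^\top(y_k-u)\ge\Delta_k(u).$$

*Coordinates $i\notin I$.* Expanding the square gives

$$Q_{k,i}=-\gamma_k(A_i(u)+\xi_{k,i}+n_{k,i})(y_{k,i}-u_i)+\tfrac12\gamma_k^2d_{k,i}^2 .$$

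We have $(A_i(u)+\xi_{k,i})(y_{k,i}-u_i)\ge0$ because $u\in E$, and also $n_{k,i}(y_{k+1,i}-u_i)\ge0$. Thus $Q_{k,i}\le C\gamma_k^2|d_{k,i}|$.

We claim that $|d_{k,i}|$ is negligible. It suffices to consider a subsequence of blocks on which the iterates tend to some $v\in E$. Since $i\notin I$, the interval $A_i(v)+\partial\varphi_i(v_i)$ lies on one side of zero, say in $[0,\infty)$. The number $d_{k,i}$ lies between $0$ and $f_{k,i}+\eta_kg_{k,i}$, so $d_{k,i}\ge-o(1)$ on these blocks. Moreover, $\sum_{J_n}\gamma_kd_{k,i}\to0$ by Lemma 2.2 a). This proves the claim, and so $Q_{k,i}\prec h_k$ by Lemma 2.2 b).

*Coordinates $i\in I$.* In the notation of (3.3),

$$Q_{k,i}=\tfrac12x_{k+1}^2-\tfrac12x_k^2-\gamma_k^2\chi_k(\mu_k-\lambda(u)).$$

Apply Lemma 3.3 a) with $\varepsilon=b-\lambda(u)$ and with $\varepsilon=\lambda(u)-a$. For large $k$, it shows that $\chi_k>w$ forces $\mu_k>\lambda(u)$, and that $\chi_k<-w$ forces $\mu_k<\lambda(u)$. Hence

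$$\chi_k(\mu_k-\lambda(u))\ge\widehat\chi_k(\mu_k-\lambda(u))=\widehat\chi_k\,c_i^\top(y_k-u)+o(1).$$

Since $x_k\to0$ and $\gamma_k^2=\rho_kh_k$, summing over all coordinates shows that Lemma 2.3 applies with

$$\sigma=1-\rho,\qquad\ell_k=\rho_k\textstyle\sum_{i\in I}\widehat\chi_{k,i}\,c_i .$$

*Identification of the limit.* If $\rho=0$, we are done. Otherwise $h_{k+1}/h_k\to1$. Pass to a further subsequence on which the shifts of each $\widehat\chi_{k,i}$ converge weakly to a function $\chi_i(\cdot)$.

Fix $i$, $t$ and $\varepsilon$, and take $m,\delta$ from Lemma 3.3 b) for $\lambda=\lambda_i(v(t))$. On any sufficiently short interval around $t$, the shifts of $\mu_{k,i}$ are eventually within $\delta$ of $\lambda$. Divide the corresponding indices into groups of $m$ consecutive ones. The weights within a group are asymptotically equal, and the leftover indices have vanishing total weight. So the mean of $\chi_i(\cdot)$ over the interval is within $\varepsilon$ of the convex set $\Theta_i(\lambda)$. At Lebesgue points, this gives $\chi_i(t)\in\Theta_i(\lambda_i(v(t)))$. Finally, $\sum_{i\in I}\Theta_i(\lambda_i(v))c_i=\nabla\Psi(v)+R(v)$. ∎

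## 4. On the equilibria that the method selects.

Let $\Lambda\subset E$ be the set of points at which the right-hand side of (3.2) contains zero, and write $\lambda=(\lambda_i)_{i\in I}$. The friction $R$ may be nonzero on a dense set, but it does no work along a trajectory. This is the key to the next result.

**Theorem 4.1.** *Let Assumptions **C** and (3.1) hold.*

***a)*** *If $\{y_k\}$ converges, its limit lies in $\Lambda$.*

***b)*** *Suppose that $\rho=1$, or that $G=\partial\Phi$ on $Y$ for a convex $\Phi:\mathbb R^p\to\mathbb R$. Then all cluster points of $\{y_k\}$ lie in $\Lambda$. If also $\rho>0$, then $\lambda(\Lambda)$ is countable and $\{\lambda(y_k)\}$ converges.*

***c)*** *If $\rho<1$ and $G=\partial\Phi$ on $Y$ with $\Phi$ strictly convex, then $\Lambda$ is countable and $\{y_k\}$ converges to a point of $\Lambda$.*

*Proof.* In a), the limit curves are constant, and Theorem 3.2 applies.

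For b), put $U=(1-\rho)\Phi+\rho\Psi$, omitting the first term if $\rho=1$. Let $v$ be a limit curve. For almost every $t$, the velocity $\dot v$ is orthogonal to $N_E(v)$ and, if $\rho<1$, we have $(\Phi\circ v)'=g^\top\dot v$ for all $g\in\partial\Phi(v)$. The Lipschitz function $\omega_i\circ v$ has zero derivative almost everywhere on each of its level sets, hence almost everywhere on the set where it is rational. So $\dot v$ is also orthogonal to $R(v)$ almost everywhere, and (3.2) gives

$$(U\circ v)'=-\|\dot v\|^2 . \tag{4.1}$$

Next, each $\bar v\in\Lambda$ minimizes the convex function $U$ on

$$\{u\in E:\ \omega_i(u)=\omega_i(\bar v)\text{ for all }i\in I\text{ with }\omega_i(\bar v)\in\mathbb Q\}, \tag{4.2}$$

because $R(\bar v)$ is orthogonal to the directions of this set. There are countably many sets (4.2), so $U(\Lambda)$ is countable. If $\rho>0$, all minimizers on one such set have the same $\lambda$, since $\Psi$ is strictly convex in $\lambda$. Then $\lambda(\Lambda)$ is countable. Under the hypotheses of c), each set has only one minimizer, so $\Lambda$ is countable.

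We show that $U(y_k)$ converges, by a Lyapunov argument in the spirit of [3]. If it does not, choose $U'<U''$ strictly between its lower and upper limits, with $U''\notin U(\Lambda)$. There are indices $j_n<k_n$ tending to infinity such that

$$U(y_{j_n})\le U',\qquad U(y_j)\le U''\ \ (j_n\le j<k_n),\qquad U(y_{k_n})>U''.$$

Take a limit curve $v$ along a subsequence of $T_n=t_{k_n}$. Then $U(v(0))=U''$. Since $U\circ v$ is non-increasing, $t_{k_n}-t_{j_n}\to\infty$ along this subsequence. Hence $U(v(t))\le U''$ for all $t\le0$. By (4.1), $v$ is constant on $(-\infty,0]$, so $v(0)\in\Lambda$. This contradicts the choice of $U''$.

Thus $U$ is constant on every limit curve. By (4.1), every limit curve is constant, so all cluster points lie in $\Lambda$. The set of cluster points is connected, because $\{y_k\}$ is bounded and $y_{k+1}-y_k\to0$. A countable connected subset of a Euclidean space is a single point, which gives the remaining assertions. ∎

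Consider now the simplest upper level, in which each player wants their own variables to be close to a target $u\in E$. Then $G(y)=y-u$ and $S=\{u\}$.

**Corollary 4.2.** *Assume **C1**, suppose some $c_i\ne0$, and fix $\rho\in(0,1]$. For almost every $u\in E$, with respect to Lebesgue measure on the affine hull of $E$, the following holds for $G(y)=y-u$. In no run satisfying **C2** and (3.1) is $u$ a cluster point of $\{y_k\}$, $\{z_k\}$ or $\{\widehat z_k\}$.*

*Proof.* Let $\rho<1$. Almost every $u$ lies in $\operatorname{ri}E$, has $\omega_i(u)$ irrational whenever $c_i\neq0$, and satisfies $\nabla\Psi(u)\ne0$. Then $G(u)=0$, $R(u)=\{0\}$ and $N_E(u)=V^\perp$, while $\nabla\Psi(u)\in V$. So $u\notin\Lambda$. By Theorem 4.1 c), the iterates and their averages converge to a different point.

If $\rho=1$, then $\Lambda$ does not depend on $u$. By Theorem 4.1 b), the affine map $\lambda$ converges along all three sequences to a point of the countable set $\lambda(\Lambda)$. For almost every $u$, this set does not contain $\lambda(u)$. ∎

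## 5. On the removal of the ratio condition.

When the multipliers are constant, (3.2) contains no bias. For $\rho=1$ this does not prove consistency, because the upper level then acts on a still slower time scale. With affine couplings, we can show that no bias arises on that scale either.

**Theorem 5.1.** *Let $A$ be affine, and assume one of the following:*

***a)*** *$Y$ and $\varphi$ are polyhedral, and $A$ is constant on $E$;*

***b)*** *Assumption **C1** holds, and $c_i=0$ for all $i\in I$.*

*Then every run is consistent, with no condition on $\gamma_k/\eta_k$.*

*Proof.* Fix $u\in\operatorname{ri}E$ and $\delta>0$ such that $E$ contains the closed ball of radius $\delta$ about $u$ in $u+V$. Put $p_k=P_V(f_k+n_k)$ and $s_k=P_V(y_k-u)$. We claim that

$$p_k^\top s_k\ge\tfrac\delta2\|p_k\|\qquad\text{for all large }k. \tag{5.1}$$

It suffices to prove this along a subsequence with $y_k\to v\in E$.

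By polyhedrality, eventually $\xi_k\in\partial\varphi(v)$ and $n_k\in N_Y(v)$. Monotonicity of $F+N_Y$ then gives $(A(v)+\xi_k+n_k)^\top(v-u')\ge0$ for all $u'\in E$. The matrix $M$ of $A$ is positive semidefinite on the span of $Y-Y$. By (2.1), $(M+M^\top)(v-u')$ is orthogonal to that span. Hence

$$p_k^\top(v-u')\ge(v-u')^\top M(y_k-v)=(A(u')-A(v))^\top(y_k-v). \tag{5.2}$$

In case a), the right-hand side is zero.

In case b), consider a coordinate with $A_i(u')\ne A_i(v)$. By Lemma 3.1 a), $u'_i=v_i$, and this number must be a kink or an endpoint. If it were a kink, Lemma 3.1 b) at the midpoint of $[u',v]$ would give $i\in I$ and $c_i\ne0$. So it is an endpoint, say the left one, and $m_i\triangleq A_i(v)+\varphi_i'(v_i)\ge0$. There are two possibilities.

- If $m_i=0$, then $A_i(u')\ge A_i(v)$ and $y_{k,i}\ge v_i$.
- If $m_i>0$, let $k\in J_{n+1}$. For large $k$ in the subsequence, Lemma 2.2 gives $f_{j,i}+\eta_jg_{j,i}\ge m_i/2$ on $J_n\cup J_{n+1}$. The coordinate reaches the endpoint during $J_n$ and stays there, so $y_{k,i}=v_i$.

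Thus the right-hand side of (5.2) is eventually nonnegative, for all $u'\in E$ at once. If $p_k\neq0$, choosing $u'=u+\delta p_k/\|p_k\|$ gives $p_k^\top(v-u)\ge\delta\|p_k\|$. Since $s_k\to v-u$, this proves (5.1).

For large $k$, it follows that

$$\tfrac12\|s_{k+1}\|^2-\tfrac12\|s_k\|^2+\gamma_k\eta_kg_k^\top s_k\le-\gamma_kp_k^\top s_k+\gamma_k^2\|p_k\|^2+C\gamma_k^2\eta_k^2\le C\gamma_k^2\eta_k^2 .$$

The orthogonal component $y_k-u-s_k$ tends to zero. Hence $\Delta_k(u)\prec\gamma_k\eta_k$, and Proposition 2.4 applies. ∎

Combining Theorem 5.1 with Corollary 4.2 gives the announced dichotomy.

**Corollary 5.2.** *For a lower-level game with $A$ affine that satisfies **C1**, the following are equivalent:*

***a)*** *the multipliers $\lambda_i$, $i\in I$, are constant on $E$;*

***b)*** *for every upper level, all runs are consistent;*

***c)*** *there are parameters satisfying (3.1) with $\rho>0$ for which, for every upper level, some run satisfying **C2** is consistent.*

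We turn to arbitrary convex terms, for which the chattering has no explicit description. We identify instead the faces on which it takes place, using occupation measures as in [4].

**Theorem 5.3.** *If $A$ is constant on $E$ and $\sup_k\gamma_k/\eta_k<\infty$, then every run is consistent.*

*Proof.* Fix $u\in E$, and choose $\bar f$ in the relative interior of $Z\triangleq F(u)\cap(-N_Y(u))$. Let $F_0$ and $N_0$ be the faces of $F(u)$ and $N_Y(u)$ that contain $\bar f$ and $-\bar f$, respectively, in their relative interiors. Then $Z\subset F_0$ and $-Z\subset N_0$ by [14, Theorem 18.1].

Put $f_k'=f_k-\bar f$, $n_k'=n_k+\bar f$ and $K_1=F_0-\bar f$. Let $K_2$ be the intersection of $N_0+\bar f$ with a closed ball of positive radius about the origin that contains all $n_k'$.

*Step 1: the sequence $e_k\triangleq\operatorname{dist}(f_k',K_1)+\operatorname{dist}(n_k',K_2)$ is negligible.* Consider a subsequence of blocks on which the iterates tend to some $v\in E$ and the $\gamma_k$-weighted empirical distributions of $(f_k,n_k)$ converge weakly to some $\pi$. The measure $\pi$ is supported in $F(v)\times N_Y(v)$, and $f+n$ has mean zero by Lemma 2.2.

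The three quantities

$$(f-\bar f)^\top(v-u),\qquad \bar f^\top(v-u),\qquad n^\top(v-u)$$

are nonnegative, and their sum has mean zero. So all of them vanish $\pi$-almost surely. The last gives $n\in N_Y(u)$. The first gives $f\in F(u)$, because $A(v)=A(u)$ and $\partial\varphi$ is paramonotone. Thus the mean of $f$ lies in $Z\subset F_0$, and the mean of $n$ lies in $N_0$. A probability measure on a convex set whose mean lies in a face is concentrated on that face. Hence $\pi$ is supported in $F_0\times N_0$, which proves Step 1.

*Step 2: cancellation of the quadratic error.* Let $W$ be the span of $K_1+K_2$, let $r_k=P_W(y_k-u)$, and let $\sigma_1,\sigma_2$ be the support functions of $K_1,K_2$. Since $0\in\operatorname{ri}(K_1+K_2)$, we have $\sigma_1+\sigma_2\ge\delta\|\cdot\|$ on $W$ for some $\delta>0$. By monotonicity,

$$D_k\triangleq f_k'^\top(y_k-u)+n_k'^\top(y_{k+1}-u)\ge\sigma_1(r_k)+\sigma_2(r_{k+1})\ge\delta\max\{\|r_k\|,\|r_{k+1}\|\}-C\gamma_k .$$

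Put $Q_k\triangleq\frac12\|r_{k+1}\|^2-\frac12\|r_k\|^2$. Expanding the squares about the midpoint of the step gives

$$\begin{aligned}\Delta_k(u)&=-\gamma_kD_k+\tfrac12\gamma_k^2(f_k'-n_k')^\top d_k+O(\gamma_k^2\eta_k),\\ Q_k&=-\gamma_k(f_k'^\top r_k+n_k'^\top r_{k+1})+\tfrac12\gamma_k^2(f_k'-n_k')^\top P_Wd_k-\tfrac12\gamma_k\eta_kg_k^\top(r_k+r_{k+1}).\end{aligned}$$

For a sufficiently large constant $L$, we obtain two estimates.

- If $\max\{\|r_k\|,\|r_{k+1}\|\}\ge L\gamma_k$, then $\Delta_k(u)\le0$.
- If $\min\{\|r_k\|,\|r_{k+1}\|\}\le L\gamma_k$, then both norms are $O(\gamma_k)$, so $f_k'^\top r_k+n_k'^\top r_{k+1}\le D_k+C\gamma_ke_k$. Since $\|d_k-P_Wd_k\|\le e_k+C\eta_k$, we get $\Delta_k(u)\le Q_k+C\gamma_k^2(e_k+\eta_k)$.

Let $H_k(r)=\frac12\min\{\|r\|,L\gamma_k\}^2$. The difference $H_k(r_{k+1})-H_k(r_k)$ lies between $0$ and $Q_k$. It equals $0$ if only the first case applies, and $Q_k$ if only the second does. In all cases,

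$$\Delta_k(u)\le H_k(r_{k+1})-H_k(r_k)+C\gamma_k^2(e_k+\eta_k).$$

Because $0\le H_j-H_{j+1}\le\frac12L^2(\gamma_j^2-\gamma_{j+1}^2)$, the sum of $H_j(r_{j+1})-H_j(r_j)$ over $k\le j\le m$ is at most $L^2\gamma_k^2/2$. Step 1 and Lemma 2.2 b) now give $\Delta_k(u)\prec\gamma_k^2$. As $\gamma_k=O(\eta_k)$, Proposition 2.4 applies. ∎

In particular, if both $A$ and $G$ are paramonotone, taking $\gamma_k$ and $\eta_k$ proportional to $k^{-1/2}$ does give $\operatorname{dist}(y_k,S)\to0$.

## 6. Examples.

We use the harmonic sequences of [12], namely $\gamma_k=\overline\gamma k^{-\alpha}$ and $\eta_k=\overline\eta k^{-\beta}$. Assumptions **B** hold when $\alpha,\beta>0$ and $\alpha+\beta\le1$.

**Example 1** Two lower-level players choose $x,s\in[-1,1]$, with costs $\frac12x^2+xs+|x|$ and $-xs$. Thus $A(y)=My$, where $y=(x,s)$ and

$$M=\begin{pmatrix}1&1\\-1&0\end{pmatrix}.$$

Since $f^\top y=x^2+|x|$ for $f\in F(y)$, we have $E=\{0\}\times[-1,1]$, and **A3** follows from Lemma 2.1 with $u=0$.

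Take $G(y)=y-y^*$, where $y^*=(0,s^*)$ and $|s^*|<1$. Let $\alpha=\beta\in(0,\frac12]$, so that $\rho=\overline\gamma/(\overline\gamma+\overline\eta)$. The multiplier at the kink is $-s$, and

$$\Lambda=\Big\{(0,s)\in E:\ |s-(1-\rho)s^*|\le\rho\,\tau\Big(\frac{1-s}2\Big)\Big\}.$$

By Theorem 4.1, every run satisfying **C2** converges to a point of $\Lambda$. The variational equilibrium $y^*$ belongs to $\Lambda$ exactly when $s^*\in\{0,\pm\frac13,\pm\frac15,\dots\}$. The next result shows that the strength of the friction in (3.2) cannot be reduced.

**Proposition 6.1.** *In Example 1, let $\omega=(1-s_0)/2\in(0,1)$ be a reduced fraction with denominator $q$, and suppose $|s_0-(1-\rho)s^*|<\rho/q$. For every large $k_0$, there is a nonempty open set of points $y_{k_0}$ from which the method, started at iteration $k_0$, never hits the kink and converges to $(0,s_0)$.*

*Proof.* For $\zeta\in(0,1/q)$, let $\chi_k=2\operatorname{frac}(\zeta+k\omega)-1-s_0$. This sequence is $q$-periodic and never zero. With $\sigma_k=\operatorname{sign}\chi_k$, it satisfies

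$$\chi_{k+1}=\chi_k-s_0-\sigma_k .$$

Its mean is $\bar\chi=2\zeta-1/q-s_0$. By hypothesis, we can choose $\zeta$ so that $\bar\chi=(1-\rho)(s_0-s^*)/\rho$, that is, $\gamma_k\bar\chi=\eta_k(s_0-s^*)$.

As long as $\operatorname{sign}x_k=\sigma_k$ and the projection is inactive, the method applies the affine map

$$T_k(y)=y-\gamma_k\big(My+(\sigma_k,0)\big)-\gamma_k\eta_k(y-y^*).$$

Let $\pi_k\in\mathbb R^2$ be a periodic solution of $\pi_{k+1}=\pi_k+(\chi_k-\bar\chi)(-1,1)$, and set

$$\widetilde y_k=(\gamma_k\chi_k,\ s_0-\gamma_k\bar\chi)+\gamma_k^2\pi_k .$$

Substitution gives

$$T_k(\widetilde y_k)=(\gamma_k\chi_{k+1},\ s_0-\gamma_k\bar\chi)+\gamma_k^2\pi_{k+1}+O(\gamma_k^3)=\widetilde y_{k+1}+o(\gamma_k^2),$$

because $\gamma_k-\gamma_{k+1}=O(\gamma_k/k)=o(\gamma_k^2)$.

The eigenvalues of $M$ have real part $1/2$. Hence there is a norm $\|\cdot\|_*$ in which $T_k$ has Lipschitz constant at most $1-\gamma_k/4$ for large $k$. Choose $\varepsilon>0$ so small that, for large $k$, the inequality $\|y-\widetilde y_k\|_*<\varepsilon\gamma_k$ implies $\operatorname{sign}x=\sigma_k$ and $y\in\operatorname{int}Y$. If $y_k$ satisfies this inequality and $k$ is large, then

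$$\|T_k(y_k)-\widetilde y_{k+1}\|_*\le\varepsilon\gamma_k-\tfrac14\varepsilon\gamma_k^2+o(\gamma_k^2)<\varepsilon\gamma_{k+1}.$$

So $y_{k+1}=T_k(y_k)$, and the inequality persists by induction. Since $\widetilde y_k\to(0,s_0)$, the claim follows. ∎

For instance, take $\gamma_k=\eta_k=k^{-1/2}$ and the target $s^*=0.8$. Each of the values $\frac13$, $\frac25$, $\frac37$ and $\frac12$ attracts an open set, and no run satisfying **C2** converges to $0.8$. If $(1-\rho)s^*$ is irrational, Dirichlet's approximation theorem yields infinitely many attracting values $s_0$.

**Example 2** One lower-level player minimizes

$$\varphi(x,s)=|x|+|x|^{1+\vartheta}s^{-\vartheta},\qquad \vartheta>0,$$

over $Y=[-1,1]\times[1,2]$. The second term is a perspective function, so $\varphi$ is convex and Lipschitz near $Y$, and we extend it convexly to $\mathbb R^2$. Here $A=0$ and $E=\{0\}\times[1,2]$. The upper level minimizes $s$, so $S=\{(0,1)\}$. Theorem 5.3 gives $y_k\to(0,1)$ whenever $\beta\le\alpha$.

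**Proposition 6.2.** *Let $0<\alpha<\beta$ and $\alpha+\beta\le1$, and choose $\vartheta>0$ with $\alpha(1+\vartheta)<\beta$. In Example 2, every run that uses a slope $\pm1$ at $x=0$ converges to $(0,2)$, the worst point of $E$.*

*Proof.* Since $x_k\to0$, the projection is eventually inactive in $x$, and $|x_{k+1}-x_k|\ge\gamma_k$. Hence $\max\{|x_k|,|x_{k+1}|\}\ge\gamma_k/2$.

Before projection, $s_k$ changes by $p_k-\gamma_k\eta_k$, where $p_k=\vartheta\gamma_k(|x_k|/s_k)^{1+\vartheta}\geq0$. Thus $p_k+p_{k+1}\ge2\delta\gamma_k^{2+\vartheta}$ for some $\delta>0$, while $\gamma_k\eta_k=o(\gamma_k^{2+\vartheta})$. For large $k$,

$$2-s_{k+2}\le\max\{2-s_k-\delta\gamma_k^{2+\vartheta},\ 2\gamma_k\eta_k\}.$$

As $\alpha(2+\vartheta)<1$, the series $\sum\gamma_k^{2+\vartheta}$ diverges along both parities. Therefore $s_k\to2$. ∎

## 7. Conclusions.

For lower-level games whose flow converges, we have obtained the following.

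1. With box constraints, separable piecewise linear terms, one-sided slopes and a convergent parameter ratio, the slow motion of the method obeys (3.2). Chattering contributes a convex quadratic cost and a friction at rational normalized multipliers.
2. In that setting, a strictly convex upper-level potential and a finite limiting ratio give convergence to one of countably many points. Example 1 shows that the friction produces robust limits.
3. For affine pseudo-gradients in that setting, (D2) is superfluous if the multipliers at the kinks are constant on $E$. Otherwise, no nonzero limiting ratio can replace it.
4. For general convex terms with $A$ constant on $E$, a bounded ratio suffices. For harmonic parameters with $\alpha+\beta\le1$, consistency on this whole class holds exactly when $\beta\le\alpha$.

We have not shown that the iterates converge for a non-potential upper level when the multipliers vary and $0<\rho<1$. The form of the bias for nonseparable terms, and for lower levels with persistent orbits, also remains to be determined.

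## Appendix A. Additional results.

**A.1. Proof of Lemma 2.1.** a) The function $m(y)=\min_{h\in H(y)}h^\top(y-u)$ is nonnegative and lower semicontinuous on $K$. Along a solution, $\frac{d}{dt}\frac12\|y-u\|^2\le-m(y)$. So $m$ vanishes at some cluster point $\bar y$, which therefore lies in $\mathrm{SOL}(H,K)$. As $\|y(t)-\bar y\|$ is non-increasing, $y(t)\to\bar y$.

Now let $H$ be paramonotone, and take $u\in\mathrm{SOL}(H,K)$ and $h_u\in H(u)\cap(-N_K(u))$. If $h\in H(y)$ and $h^\top(y-u)=0$, then $0\ge h_u^\top(y-u)\ge0$. Hence $h_u\in H(y)$ and $-h_u\in N_K(y)$.

b) The distance to $\mathrm{SOL}(H,K)$ at time $t$ is continuous in the initial point and decreases to zero. By Dini's theorem, it does so uniformly on $K$. A solution defined on $\mathbb R$ therefore lies in $\mathrm{SOL}(H,K)$ at all times, and is constant. ∎

**A.2. Proof of Lemma 2.2.** a) Use the weights $h_k=\gamma_k$. Since $d_k$ is bounded, every sequence of shifts has a subsequence that converges to a Lipschitz curve $v$. For $u\in Y$ and $\zeta\in F(u)+N_Y(u)$, monotonicity gives

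$$\tfrac12\|y_{k+1}-u\|^2-\tfrac12\|y_k-u\|^2\le-\gamma_k\zeta^\top(y_k-u)+C\gamma_k(\gamma_k+\eta_k).$$

Summing, passing to the limit and differentiating yields $(-\dot v-\zeta)^\top(v-u)\ge0$ wherever $\dot v$ exists. By maximality, $-\dot v\in F(v)+N_Y(v)$. Thus $v$ is a constant in $E$, by **A3** and Lemma 2.1 b). Both assertions follow.

b) Given $\varepsilon>0$, for large $n$ we have

$$\textstyle\sum_{k\in J_n}\gamma_k^2e_k\le\varepsilon\gamma_{\min J_n}\le\varepsilon\sum_{k\in J_{n-1}}\gamma_k^2 .$$

For a range of indices, use the first bound on the first two blocks that it meets, and the second bound on the others. ∎

**A.3. Proof of Lemma 2.3.** Given $\varepsilon>0$, take a finite $\varepsilon$-net of $E$ contained in $\operatorname{ri}E$. For large $k$, some point $u$ of the net has $\|y_k-u\|\le2\varepsilon$. The hypothesis then gives

$$\tfrac12\|y_m-u\|^2\le3\varepsilon^2+C(t_m-t_k)\qquad\forall m\ge k .$$

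So the shifts are asymptotically equicontinuous, and a subsequence converges to a continuous curve $v$ in $E$.

We may assume that the shifts of $g_k$ and $\ell_k$ converge weakly to $g$ and $\ell$. As $G$ is bounded on $Y$, with closed graph and convex values, $g\in G(v)$ almost everywhere [2, Section 1.4]. For $t<t'$, we obtain

$$\tfrac12\|v(t')-u\|^2-\tfrac12\|v(t)-u\|^2\le-\int_t^{t'}(\sigma g+\ell)^\top(v-u),$$

first for $u\in\operatorname{ri}E$ and then, by continuity, for all $u\in E$. Taking $u=v(t)$ shows that $\max_{[t,t']}\|v-v(t)\|\le C(t'-t)$, so $v$ is Lipschitz. Differentiating gives, almost everywhere, $(\dot v+\sigma g+\ell)^\top(v-u)\le0$ for all $u\in E$. ∎

**A.4. Proof of Proposition 2.4.** Fix $u\in\operatorname{ri}E$, $g\in G(u)$ and $\varepsilon>0$, and put $r_j=\gamma_j\eta_j(g^\top(y_j-u)-\varepsilon)$. By the hypothesis and monotonicity, there is $k_0$ such that $\sum_{j=k}^mr_j\le C$ for all $m\ge k\ge k_0$. Since $1/\eta_j$ is non-decreasing, summation by parts also gives $\sum_{j=k_0}^mr_j/\eta_j\le C/\eta_m$.

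Let $\bar z$ be a cluster point of $\{\widehat z_k\}$ or, under (D3), of $\{z_k\}$. Then $\bar z\in E$ by Lemma 2.2. Dividing the two bounds by the respective total weights and letting $\varepsilon\to0$ gives $g^\top(\bar z-u)\le0$.

Apply this at $u=\bar z+t(v-\bar z)$ with $v\in\operatorname{ri}E$, and let $t\downarrow0$. We get $\max_{g\in G(\bar z)}g^\top(v-\bar z)\ge0$, and by continuity this holds for all $v\in E$. The minimax theorem yields $\bar z\in S$, which proves a) and b).

For c), apply Lemma 2.3 with $h_k=\gamma_k\eta_k$ and $\ell_k=0$. By Lemma 2.1, every limit curve is a constant in $S$. ∎

## REFERENCES

[1] M. Amini and F. Yousefian, *An iterative regularized incremental projected subgradient method for a class of bilevel optimization problems*, arXiv:1809.10050, 2018.

[2] J.-P. Aubin and A. Cellina, *Differential Inclusions*, Springer, 1984.

[3] M. Benaïm, J. Hofbauer, and S. Sorin, *Stochastic approximations and differential inclusions*, SIAM Journal on Control and Optimization, 44 (2005), pp. 328–348.

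[4] J. Bolte, E. Pauwels, and R. Ríos-Zertuche, *Long term dynamics of the subgradient method for Lipschitz path differentiable functions*, arXiv:2006.00098, 2020.

[5] R. I. Boţ, E. Chenchene, E. R. Csetnek, and D. A. Hulett, *Fast diagonal methods for hierarchical variational inequalities*, arXiv:2612.45819.

[6] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[7] P. Dvurechensky, M. Marschner, S. Shtern, and M. Staudigl, *Extragradient methods with complexity guarantees for hierarchical variational inequalities*, arXiv:2512.20791, 2025.

[8] O. Feely and L. O. Chua, *The effect of integrator leak in Σ-Δ modulation*, IEEE Transactions on Circuits and Systems, 38 (1991), pp. 1293–1305.

[9] R. M. Gray, *Oversampled sigma-delta modulation*, IEEE Transactions on Communications, 35 (1987), pp. 481–489.

[10] A. N. Iusem, *On some properties of paramonotone operators*, Journal of Convex Analysis, 5 (1998), pp. 269–278.

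[11] H. D. Kaushik and F. Yousefian, *A method with convergence rates for optimization problems with variational inequality constraints*, SIAM Journal on Optimization, 31 (2021), pp. 2171–2198.

[12] L. Lampariello, S. Sagratella, and V. G. Sasso, *Addressing hierarchical jointly-convex generalized Nash equilibrium problems with nonsmooth payoffs*, SIAM Journal on Optimization, 35 (2025).

[13] J. Li, *Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions*, arXiv:2610.11298, 2026.

[14] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[15] R. T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Transactions of the American Mathematical Society, 149 (1970), pp. 75–88.

[16] M. Rosca, Y. Wu, B. Dherin, and D. G. T. Barrett, *Discretization drift in two-player games*, in International Conference on Machine Learning, 2021.

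[17] S. Samadi and F. Yousefian, *Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities*, SIAM Journal on Optimization, 35 (2025), pp. 369–399.
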